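\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newcommand{\logit}{\mathrm{logit}}
\newcommand{\ilogit}{\mathrm{logit}^{-1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Coalescence for a Perfect Sampler of\\ Exponential Family Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Butts's perfect sampler for exponential family random graphs runs a lower and an upper bounding process until they meet. His main theorem states that they do meet, and that the waiting time has a geometric tail. We prove this theorem in one paragraph, under the same hypotheses and with no loss in the constant. The theorem's bound is exactly the probability that an array of independent uniform variables has a row of small entries, and such a row turns both processes into the complete graph. We evaluate the constant for the Markov graphs, and extend the argument to random update schedules and biased nets.
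\end{abstract}

\section{Introduction}

Exponential family random graph (ERG) models describe networks whose edges depend on one another. Their normalizing factors are rarely computable, so they are usually simulated by running a Markov chain for a long time and accepting an approximate draw. Coupling From The Past \citep{pw} gives an exact draw, provided one can detect that the chain has forgotten its starting point. Bounding chains \citep{hn,huber} are a general tool for this purpose. \citet{butts17} constructed a pair of bounding processes for an arbitrary ERG model, and proved in his Theorem~1 that their meeting time has a geometric tail.

His is the only proof we know that is written for this theorem. Finer running time estimates for related samplers use further assumptions, such as monotonicity \citep{cgl} or weak dependence \citep{huber,pb}. Butts's proof follows the joint evolution of the two processes. It computes the probabilities that a step inserts an edge in both or deletes it from both, and bounds each uniformly over the current states. It then multiplies these conditional bounds, first within a block of steps and then across blocks.

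We keep the blocks and replace the analysis of the processes by a single event involving only their random inputs: every uniform variable in some block is small. This event forces both processes to the complete graph, and its probability is the bound to be proved. The underlying device is classical, and our contribution is only its use to shorten this proof. Inputs that erase the current state appear in the multigamma coupler of \citet{mg}, in Borovkov's renovating events \citep[see][]{ft}, and as synchronizing words \citep{yy}. A sweep of small uniforms is used to couple two lattice gauge configurations by \citet[Proposition~83.1]{mih}. Bounding a random graph through its extreme conditional edge probabilities is the idea of \citet{butts11}. None of these results is needed below.

After fixing notation, we recall the sampler, prove the theorem, and deduce that the output is exact. We then apply the result to the Markov graphs and give two extensions.

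\subsection{Notation and Core Concepts}

Fix $n\ge2$ vertices, and let $\mathcal{E}$ be the set of their $m=\binom n2$ unordered pairs. We identify a graph with its edge set and write $\mathcal{Y}_n$ for the set of all graphs. The empty graph is $N_n=\varnothing$ and the complete graph is $K_n=\mathcal{E}$. For $e\in\mathcal{E}$, put $y^+_e=y\cup\{e\}$ and $y^-_e=y\setminus\{e\}$.

The ERG model with statistics $t:\mathcal{Y}_n\to\mathbb{R}^p$ and parameter $\theta\in\mathbb{R}^p$ is the distribution
\[
\pi(y)\propto\exp\left(\theta^Tt(y)\right),\qquad y\in\mathcal{Y}_n.
\]
Both $t$ and $\theta$ are finite but otherwise arbitrary. The \emph{change scores} are $\Delta_e(y)=t(y^+_e)-t(y^-_e)$. We write $\ilogit(x)=1/(1+\exp(-x))$, which lies in $(0,1)$ for every real $x$.

\section{Simulation Method}

The construction in this section is that of \citet{butts17}. We describe the Gibbs sampler and its bounds first, then turn to coalescence and to the algorithm.

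\subsection{Underlying Gibbs Sampler}

Step $i$ leads from time $i$ to time $i+1$, and uses a pair $e^{(i)}\in\mathcal{E}$ and a \emph{coin} $u^{(i)}$. The coins are independent and uniform on $[0,1]$. The sequence of pairs, or \emph{schedule}, is independent of the coins. To update a graph at step $i$ with \emph{threshold} $q$ is to make $e^{(i)}$ present if $u^{(i)}\le q$ and absent otherwise, leaving the other pairs alone.

When the Gibbs sampler $Y$ is in state $y$ and the pair $e$ is selected, it uses the threshold
\[
q_e(y)=\ilogit\left(\theta^T\Delta_e(y)\right)=\frac{\pi(y^+_e)}{\pi(y^+_e)+\pi(y^-_e)}.
\]
This redraws one edge variable from its conditional distribution, and therefore preserves $\pi$.

\subsection{Definition of the Bounding Processes}

The bounding processes start from $L^{(0)}=N_n$ and $U^{(0)}=K_n$, and share the pairs and coins of $Y$. When their states are $L\subseteq U$, their respective thresholds are
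\begin{equation}\label{eq_thr}
\begin{aligned}
q^L_e(L,U)&=\ilogit\Big(\sum_{l=1}^p\ \min_{L\subseteq y\subseteq U}\theta_l\Delta_e(y)_l\Big),\\
q^U_e(L,U)&=\ilogit\Big(\sum_{l=1}^p\ \max_{L\subseteq y\subseteq U}\theta_l\Delta_e(y)_l\Big).
\end{aligned}
\end{equation}
This is Butts's rule, with the sign of $\theta_l$ absorbed into the extrema. Comparing the sums term by term gives
\begin{equation}\label{eq_order}
q^L_e(L,U)\le q_e(y)\le q^U_e(L,U)\qquad\text{whenever }L\subseteq y\subseteq U.
\end{equation}
Since the coin is shared, each step preserves the relation $L\subseteq Y\subseteq U$. That relation holds at the start for every initial state of $Y$, so it holds at all times. In particular, the extrema are always over nonempty sets.

Butts also allows the two sums to be replaced by cheaper bounds. We may likewise replace them by any real-valued functions of $(e,L,U)$ for which Equation~\ref{eq_order} holds. Both proofs in this section apply to these variants without change.

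\subsection{Time to Coalescence}

If $L$ and $U$ meet, then $Y$ equals their common value whatever its initial state. The following is Theorem~1 of \citet{butts17}.

\begin{theorem}\label{thm}
Suppose that every $s$ consecutive steps select each pair at least once. Put $C_i=1$ if $L^{(j)}=U^{(j)}$ for some $j\le i$, and $C_i=0$ otherwise. Then (i) $\Pr(C_i=1)\to1$ as $i\to\infty$, and (ii) for some $\epsilon>0$,
\[
\Pr(C_{ks}=1)\ge1-(1-\epsilon^s)^k,\qquad k=1,2,\ldots.
\]
\end{theorem}

\begin{proof}
There are finitely many triples $(e,L,U)$, so the two processes have finitely many possible thresholds, all positive. Let $\epsilon$ be the least. If $s$ consecutive coins are all at most $\epsilon$, then those steps insert every pair into both graphs and delete none, leaving $L=U=K_n$. Now write the first $ks$ coins, in order, as $k$ rows of length $s$. The coins are independent, so the probability that some row has all its entries at most $\epsilon$ is exactly $1-(1-\epsilon^s)^k$. This proves (ii), and (i) follows because $C_i$ is nondecreasing in $i$.
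\end{proof}

The saving comes from the choice of event. Whether a step makes $L$ and $U$ agree on the selected pair depends on their states, and hence on the earlier steps. An argument based on agreement must therefore estimate transition probabilities and condition on the past. Whether a coin is at most $\epsilon$ depends on that coin alone. The proof above accordingly computes no transition probability, and uses neither conditioning nor the Markov property. It also needs no deletion case and no comparison between the change score bounds of different states.

Nothing is lost in the constant. For the thresholds of Equation~\ref{eq_thr}, the minima are smallest when taken over all graphs, so
\begin{equation}\label{eq_eps}
\epsilon=\min_e q^L_e(N_n,K_n).
\end{equation}
The constant in the original proof is chosen below both this number and $\min_e\left(1-q^U_e(N_n,K_n)\right)$.

\subsection{Algorithm}

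The sampler attaches pairs and coins to the negative times, generating each once and reusing it thereafter. For the depths $d=m,2m,4m,\ldots$ in turn, it does the following.
\begin{enumerate}
\item Start $(L,U)$ from $(N_n,K_n)$ at time $-d$, and run it toward time $0$.
\item If the processes meet by time $0$, run the Gibbs sampler from their meeting point to time $0$, return the resulting graph $Z$, and stop.
\end{enumerate}
For completeness we deduce exactness, by the usual argument for Coupling From The Past \citep{pw}.

\begin{corollary}\label{cor}
Under the hypothesis of Theorem~\ref{thm}, the algorithm stops almost surely and $Z$ has distribution $\pi$.
\end{corollary}

\begin{proof}
Fix one of the depths $d$. By Theorem~\ref{thm}, applied from time $-d$, the algorithm fails to stop by depth $d$ with probability at most $\delta_d=(1-\epsilon^s)^{\lfloor d/s\rfloor}$. Since $\delta_d\to0$, it stops almost surely.

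Start $Y$ at time $-d$ from a draw from $\pi$ that is independent of the pairs and coins. Given the schedule, every step preserves $\pi$, so $Y^{(0)}$ has distribution $\pi$. If the algorithm stops at a depth $d'\le d$, the bounds started at time $-d'$ enclose $Y$, and so $Z=Y^{(0)}$. Hence $|\Pr(Z=y)-\pi(y)|\le\delta_d$ for every $y$. Let $d\to\infty$.
\end{proof}

\section{Application to the Markov Graphs}

The constant is explicit for the Markov graphs of \citet{fs}. Let $\theta_1$ be the parameter of the edge count, $\theta_h$ that of the $h$-star count for $2\le h\le n-1$, and $\tau$ that of the triangle count. The change score of the edge count is $1$. If the endpoints of $e$ have degrees $a$ and $b$ in $y^-_e$, the $h$-star score is $\binom a{h-1}+\binom b{h-1}$, which ranges from $0$ to $2\binom{n-2}{h-1}$. The triangle score counts the common neighbors of the endpoints, and ranges from $0$ to $n-2$. Equation~\ref{eq_eps} becomes
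\[
\logit\,\epsilon=\theta_1+2\sum_{h=2}^{n-1}\binom{n-2}{h-1}\min(\theta_h,0)+(n-2)\min(\tau,0).
\]
When the star and triangle parameters are nonnegative, this gives $\epsilon=\ilogit(\theta_1)$, however large they are.

For a schedule that cycles through the pairs, $s=m$, and summing the tail bounds the mean meeting time by $m\epsilon^{-m}$. Like the original bound, this guarantees termination and not speed. Indeed, the Gibbs sampler itself can mix exponentially slowly for ERG models \citep{bbs}.

\section{Extensions}

The proof uses only a finite set of edge variables and a positive lower bound on the thresholds. It thus covers directed graphs, loops, and edges fixed in advance, on taking $\mathcal{E}$ to be the set of free edge variables. Two other settings considered by Butts need a few more words.

\subsection{Random Schedules}\label{sec_rand}

Butts's pseudocode selects pairs independently at random, in which case no fixed $s$ need satisfy the hypothesis of Theorem~\ref{thm}. Suppose each step selects $e$ with probability $w_e>0$, and arrange the steps in rows of length $m$. With probability
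\[
\rho=m!\,\epsilon^m\prod_{e\in\mathcal{E}}w_e>0,
\]
a given row selects every pair and has all its coins at most $\epsilon$. Such a row leaves $L=U=K_n$, and the rows are independent. Hence $\Pr(C_{km}=1)\ge1-(1-\rho)^k$, and the proof of Corollary~\ref{cor} applies with $\delta_d=(1-\rho)^{\lfloor d/m\rfloor}$.

\subsection{Biased Net Models}

In the biased net process of \citet[Section~4.2]{butts17}, ordered pairs are selected independently at random and updated with threshold
\[
q_e(y)=1-\prod_{l=1}^p(1-\theta^*_l)^{t_l(e,\,y^-_e)}.
\]
Here $\theta^*_l\in[0,1]$, we read $0^0$ as $1$, and each $t_l$ is a nonnegative count that does not decrease when edges are added. The bounding processes use $q_e(L)$ and $q_e(U)$, which satisfy Equation~\ref{eq_order} by monotonicity.

Assume the usual baseline term, $t_1\equiv1$ with $\theta^*_1>0$. Every threshold is then at least $\theta^*_1$, so the bound of Section~\ref{sec_rand} holds with $\epsilon=\theta^*_1$. This includes models in which some threshold equals $1$, where the probability of deletion has no positive lower bound. Being a finite homogeneous Markov chain, the process has a stationary distribution. Starting $Y$ from it in the proof of Corollary~\ref{cor} shows that the algorithm samples this distribution exactly.

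\section{Conclusion}

Butts's coalescence theorem follows from the fact that a sweep of small coins fills both bounding graphs. The bound in the theorem is the probability of finding such a sweep among $k$ independent attempts. The model enters only through its least threshold, which is why one argument serves for cheaper change score bounds, random schedules and biased nets alike.

\end{document}
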